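# How Many Independent Samples Does a Diffusion Trajectory Contain?

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning from one trajectory is usually analyzed by keeping one observation per mixing time, so that a trajectory of length $T$ counts as about $T$ independent samples. For $N$ snapshots of an elliptic diffusion
$$\mathrm d\boldsymbol x_t=\boldsymbol b(\boldsymbol x_t)\,\mathrm dt+\Sigma(\boldsymbol x_t)\,\mathrm d\boldsymbol w_t$$
on the $d$-dimensional torus, we ask for the largest number of snapshots that can be selected to form an i.i.d. sample from the stationary law. For $d\ge3$ the answer has order $\min(N,n_T)$, where
$$n_T=c_*\,T^{\frac d{d-2}}(\log T)^{-\frac2{d-2}}$$
and $c_*$ is explicit. The threshold is sharp, constant included, when $N/n_T$ tends to $0$ or to $\infty$. Reversibility is not needed. As a consequence, fast-rate generalization bounds for arbitrary bounded function classes hold on a trajectory with this superlinear sample size. We apply this to neural estimators of a spatially inhomogeneous diffusion tensor.

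## 1 Introduction

Particle tracking and molecular simulation produce a single long trajectory, recorded at a lag $\tau$ far below its mixing time. The number of snapshots $N$ is then much larger than the horizon $T=N\tau$, and it matters which of the two acts as the sample size.

Ren, Lu, Ying, and Rotskoff (2024) study neural least-squares estimation of an $s$-Hölder diffusion tensor from such data. They state the error bound
$$N^{-\frac{2s}{2s+d}}\log^3N+\tau+\frac{\log^2N}{T}.\tag{1}$$
Their argument splits the snapshots into nearly independent sub-sequences of about $T/\log N$ points, but evaluates the complexity of the network class on $N$ independent points. We show that this step needs a restriction on $N$. It also raises a question that does not involve any function class: *how large an i.i.d. sample is contained among the snapshots?*

There are two obstructions. The sample cannot have more than $N$ points, and it cannot be so large that it has a point in the largest hole left by the trajectory. We prove that these two obstructions determine the answer.

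### 1.1 Contribution

- For $d\ge3$ we find the size of the largest i.i.d. sub-sample up to a constant at every sampling frequency, and with its exact constant outside the window $N\asymp n_T$ (Theorem 2).
- In every dimension we give a finite-sample condition under which all but an $\epsilon$-fraction of the snapshots form an i.i.d. sample (Theorem 3).
- We transfer i.i.d. generalization bounds to the trajectory with sample size of order $\min(N,n_T)$, which is optimal, and deduce a guarantee for the neural diffusion estimator (Theorems 4 and 5).

In dimension three, the sample size $T/\log N$ given by mixing arguments becomes $\min(N,T^3/\log^2T)$.

### 1.2 Related Works

**Learning from dependent data.** Sub-sampling under $\beta$-mixing goes back to Yu (1994). It remains the general device for transferring i.i.d. bounds (Kuznetsov and Mohri 2017; Habib and Shihab 2026), and it requires gaps longer than the mixing time. Ziemann and Tu (2022) avoid this loss after a burn-in, under a hypercontractivity condition on the class. For diffusion coefficients, Comte, Genon-Catalot, and Rozenholc (2007) treat $d=1$ with linear sieves. Hoffmann and Ray (2022) obtain the rate $N^{-2s/(2s+d)}$ for a scalar diffusivity in any dimension, under conditions linking $s$, $d$, and $\tau$. Our transfer only requires a bounded nonnegative loss.

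**Coupling Markov chains with independent samples.** We use the soft local times of Popov and Teixeira (2015) and the splitting of Nummelin (1978). The closest work is by de Bernardini, Gallesco, and Popov (2018). They compare the occupation fields of a chain and an i.i.d. sequence when the one-step transition density is uniformly close to the stationary one. They also use consecutive regenerations as free independent points, as we do locally. Our chains move a vanishing distance per step.

**Holes and stochastic domination.** For Brownian motion, the largest hole is described by Dembo, Peres, and Rosen (2003) and Goodman and den Hollander (2014). Our Proposition 7 extends the existence half of that description to general diffusions. Prévost, Rodriguez, and Sousi (2023) compare the late points of a lattice walk with Bernoulli sets. We build our coupling from the Kahn–Kalai theorem (Frankston et al. 2021; Park and Pham 2024); see Li (2026) and Fang and Wang (2026) for related coupling statements. We know of no earlier result on the size of an i.i.d. sample contained in a diffusion path.

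**Notations.** The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d$, the coefficients, and fixed parameters such as $\epsilon$. They never depend on $N$, $\tau$, or the initial law. Limits are taken as $T\to\infty$. We write $\omega_d$ for the volume of the unit ball and $\Pi f=\int f\,\mathrm d\Pi$.

## 2 Problem Setting

Let $\boldsymbol x_t$ solve the Itô equation above, with an arbitrary initial law, and put $D=\frac12\Sigma\Sigma^\top$.

**Assumption 1.1 (Periodicity and smoothness).** The coefficients $\boldsymbol b$ and $\Sigma$ are 1-periodic and of class $C^2$.

**Assumption 1.2 (Uniform ellipticity).** $D(x)\succeq cI$ for all $x$.

Let $X_t$ be the image of $\boldsymbol x_t$ in $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\Pi$ be its stationary law. We observe the process at times $k\tau$, $0\le k\le N$, where $\tau\le1$ and $T=N\tau$.

**Definition (Containment error).** Let
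$$\delta(n)=\inf\ \mathbb P\big(\{U_1,\dots,U_n\}\not\subset\{X_\tau,\dots,X_{N\tau}\}\big),$$
where the infimum is over all couplings of the trajectory with $(U_1,\dots,U_n)\sim\Pi^{\otimes n}$.

**Remark 1.** A coupling is a randomized rule for selecting and ordering snapshots. The rule may depend on $\boldsymbol b$ and $D$, so it does not allow one to estimate means of an unknown $\Pi$ faster than $T^{-1/2}$. Our statistical results use only its existence.

## 3 Independent Sub-samples of a Trajectory

### 3.1 Neural Estimators

Let $\mathfrak G$ be a class of functions on $[0,1)^d$ bounded by a constant $M$, with sup-norm covering numbers $\mathcal N(\cdot,\mathfrak G)$. The algorithm of Ren et al. first fits a drift $\hat{\boldsymbol b}\in\mathfrak G^d$. With $\Delta\boldsymbol x_k=\boldsymbol x_{(k+1)\tau}-\boldsymbol x_{k\tau}$, it then takes
$$\hat D\in\mathop{\rm arg\,min}_{\bar D\in\mathfrak G^{d\times d}}\sum_{k=0}^{N-1}\Big\|\frac{(\Delta\boldsymbol x_k-\tau\hat{\boldsymbol b}(X_{k\tau}))^{\otimes2}}{2\tau}-\bar D(X_{k\tau})\Big\|_F^2.\tag{2}$$
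The population loss is $\mathcal L_\Pi(\hat D)=\Pi\|\hat D-D\|_F^2$. We write $\hat\Pi_Nf=\frac1N\sum_{k=0}^{N-1}f(X_{k\tau})$.

### 3.2 Ergodicity

Let $L=D:\nabla^2+\boldsymbol b\cdot\nabla$ be the generator and $P_t$ its semigroup. The following estimates are classical (Aronson 1968; Bensoussan, Lions, and Papanicolaou 1978). Their constants depend only on $d$, the ellipticity constant, and the $C^2$ norms of the coefficients.

**Proposition 1.** *The law $\Pi$ has a continuous positive density $\varrho$. The transition density $p_t$ with respect to $\Pi$ satisfies, for $t\le1$ and some $\nu>0$,*
$$ct^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t},$$
$$|p_t(x,y)-p_t(x,y')|\le Ct^{-d/2}\big(|y-y'|/\sqrt t\big)^\nu.$$
*For $t\ge1$, $|p_t(x,y)-1|\le Ce^{-ct}$.*

Put $\mathcal E(f)=\int\nabla f\cdot D\nabla f\,\mathrm d\Pi$, which equals $-\Pi(fLf)$ for smooth $f$. We use the following Feynman–Kac bound (cf. Wu 2000). For bounded measurable $V$ and $t\ge1$,
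$$\Pi(Vf^2)\le\mathcal E(f)\ \text{ for all }f\in H^1\quad\Longrightarrow\quad\mathbb E\exp\int_1^tV(X_u)\,\mathrm du\le C.\tag{3}$$
Indeed, $L+V$ is then dissipative, so it generates a contraction semigroup on $L^2(\Pi)$, and the law of $X_1$ is at most $C\Pi$.

### 3.3 Threshold and Convergence Guarantee

For $d\ge3$, define
$$m_*=\min_x\varrho(x)\sqrt{\det D(x)},\qquad\kappa=d(d-2)(\omega_dm_*)^{2/d},\qquad\Lambda=\frac d{d-2}\log T,$$
$$v_T=\Big(\frac\Lambda{\kappa T}\Big)^{\frac d{d-2}},\qquad n_T=\frac\Lambda{v_T}=\frac{(\kappa T)^{d/(d-2)}}{\Lambda^{2/(d-2)}}.$$
We also write $r=v_T^{1/d}$, so that
$$\kappa Tr^{d-2}=\Lambda,\qquad n_T=\kappa Tr^{-2},\qquad N/n_T=r^2/(\kappa\tau).\tag{4}$$

**Theorem 2 (Sharp threshold).** *Let $d\ge3$ and $\epsilon\in(0,1)$. Let $T\to\infty$, with $\tau\le1$ and $n$ depending arbitrarily on $T$.*

*(i) If $n\ge(1+\epsilon)(N\wedge n_T)$, then $\delta(n)\to1$.*

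*(ii) If $n\le(1-\epsilon)(N\wedge n_T)$, and $N/n_T\to0$ or $N/n_T\to\infty$, then $\delta(n)\to0$.*

*(iii) There is $c>0$ such that $\delta(n)\to0$ whenever $n\le c(N\wedge n_T)$.*

The proof also shows that $n_T$ is the sharp threshold for the continuous path $X[0,T]$.

For the next result, let $\Gamma(\tau)$ equal $\tau^{-1}$ if $d=1$, $\tau^{-1}\log(e/\tau)$ if $d=2$, and $\tau^{-d/2}$ if $d\ge3$.

**Theorem 3 (Finite-sample bound).** *For all $d\ge1$ and $\epsilon\in(0,1)$,*
$$\delta\big(\lfloor(1-\epsilon)N\rfloor\big)\le C\tau^{-d/2}\exp\big(-cN/\Gamma(\tau)\big).$$

**Theorem 4 (Transfer of generalization bounds).** *Let $d\ge3$ and let $T$ be large. There is an integer $n_\star\asymp N\wedge n_T$ such that, for every $K\ge1$ and every sup-norm separable class $\mathfrak F$ of measurable functions $\mathbb T^d\to[0,B]$,*
$$\mathbb E\sup_{f\in\mathfrak F}\big(\Pi f-3K\hat\Pi_Nf\big)_+\le\mathbb E\sup_{f\in\mathfrak F}\Big(\Pi f-\frac K{n_\star}\sum_{i=1}^{n_\star}f(U_i)\Big)_++\frac B{n_\star},$$
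*where the $U_i$ are i.i.d. with law $\Pi$.*

**Theorem 5 (Upper bound for diffusion estimation).** *In the setting of Theorem 4, for any statistic $\hat{\boldsymbol b}\in\mathfrak G^d$, the estimator (2) satisfies*
$$\mathbb E\,\mathcal L_\Pi(\hat D)\lesssim\inf_{\bar D\in\mathfrak G^{d\times d}}\|\bar D-D\|_\infty^2+\frac{1+\log\mathcal N(1/n_\star,\mathfrak G)}{n_\star}+\tau^2.$$
*If $D$ is $s$-Hölder, sparse ReLU networks with $\asymp n_\star^{d/(2s+d)}\log n_\star$ nonzero weights give*
$$\mathbb E\,\mathcal L_\Pi(\hat D)\lesssim n_\star^{-\frac{2s}{2s+d}}\log^3n_\star+\tau^2.$$
*For $d\le2$, Theorems 4 and 5 hold with $n_\star\asymp N$, provided $T\ge C\log^2N$.*

When $N\lesssim n_T$, this proves (1) without its last term and with $\tau^2$ in place of $\tau$. Some restriction on $N$ is necessary.

**Proposition 6.** *Let $d\ge3$, $s\ge2$, $T\ge1$, $\boldsymbol b=0$, and let $\boldsymbol x_0$ be uniform on $[0,1)^d$. Over a class of tensors with fixed $s$-Hölder and ellipticity bounds, every estimator based on $(\boldsymbol x_t)_{t\le T}$ has $\sup_D\mathbb E\,\mathcal L_\Pi(\hat D)\gtrsim T^{-2s/(d-2)}$.*

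**Remark 2.** For $\tau\asymp T^{-d}$, the expression (1) is $O(T^{-1}\log^2T)$. Hence (1) cannot hold uniformly over the Hölder class when $d>2s+2$. The step at fault is in Theorem 6 of Ren et al., where a Rademacher fixed point defined for $N$ samples is used for a shorter sub-sequence. We rely on none of their results.

### 3.4 Proof Sketch

Part (i) of Theorem 2 follows from the existence of a hole of mass nearly $v_T$.

**Proposition 7.** *Let $d\ge3$ and $u\in(0,1)$. There is a deterministic family of $e^{(1+o(1))\Lambda}$ disjoint ellipsoids, each of $\Pi$-mass $(u+o(1))v_T$, such that $X[0,T]$ misses at least one of them with probability tending to one.*

**Remark 3.** Let $\mathfrak F$ consist of the indicators of these ellipsoids. With high probability some $f\in\mathfrak F$ has $\hat\Pi_Nf=0$ and $\Pi f\sim u\log|\mathfrak F|/n_T$, however large $N$ is. So $n_T$ cannot be replaced by a larger order in Theorem 4.

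The main work is part (ii) when $N\gg n_T$. A Poisson process of intensity $n\Pi$ avoids a set $A$ with probability $e^{-n\Pi(A)}$. The diffusion avoids $A$ at a cost governed by capacity, which is much smaller for large sets. Large holes do not typically occur, however, and we only need to compare the two costs for sets that are locally no larger than $v_T$.

Take any $\eta=\eta(T)\to0$ with $\eta\ge(\log T)^{-1/(7d)}$, and put
$$R=\eta^{-4}r,\qquad\zeta=\eta^{-3}r^{-2},\qquad T'=(1-3\eta)T,\qquad\mathcal O(A)=\int_1^{T'}\mathbf 1_A(X_t)\,\mathrm dt.$$
Let $B_z$ be the ball with center $z$ and radius $R$. Call a Borel set $A$ *$w$-dilute* if $\Pi(A\cap B_z)\le wv_T$ for all $z$.

**Lemma 8.** *There are events $\mathcal G_1$ with $\mathbb P(\mathcal G_1)\to1$ such that, for each fixed $w\ge1$ and uniformly over $w$-dilute sets $A$,*
$$\mathbb E\big[e^{-\zeta\mathcal O(A)};\mathcal G_1\big]\le C\exp\big(-(1-o(1))\,w^{-2/d}\,n_T\,\Pi(A)\big).$$

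Comparing avoidance probabilities does not by itself give a coupling. The next lemma supplies one. Let $\mathcal V_q$ be the random set containing each element of $\mathcal V$ independently with probability $q$.

**Lemma 9.** *There is a universal constant $K_0$ with the following property. Let $H$ be a random subset of a finite set $\mathcal V$ with $|\mathcal V|\ge2$, and let $\mathcal G$ be an event such that*
$$\mathbb P(A\subset H,\ \mathcal G)\le p^{|A|}\qquad\text{for all }A\subset\mathcal V.$$
*If $j$ is a positive integer and $K_0j^2p\log|\mathcal V|\le q\le1$, then $H$ and $\mathcal V_q$ can be coupled so that $\mathbb P(H\not\subset\mathcal V_q)\le\mathbb P(\mathcal G^c)+1/j$.*

We cut the torus into cells slightly smaller than $r$ and let $H$ be the set of rarely visited cells. Lemmas 8 and 9 place $H$ inside the set of cells that a Poisson process leaves empty. In all other cells, a splitting of the transition kernel produces the Poisson points exactly. The logarithmic loss in Lemma 9 does not affect the constant, because our margin is $\exp((\log T)^c)$.

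Proposition 7 and the two lemmas are proved in Appendix A. The results of Section 3.3 are proved in Appendix B.

## 4 Example

Consider the three-dimensional version of the test equation of Ren et al.:
$$\mathrm d\boldsymbol x_t=f\nabla f(\boldsymbol x_t)\,\mathrm dt+f(\boldsymbol x_t)\,\mathrm d\boldsymbol w_t,\qquad f(x)=1+\tfrac12\cos\big(2\pi(x_1+x_2+x_3)\big).$$
Here $\varrho=1$ and $D=f^2I/2$, so $m_*=8^{-3/2}$ and
$$n_T=\frac{\pi^2}{96}\,\frac{T^3}{\log^2T}.$$
At $T=10^3$ this asymptotic formula gives about $2\times10^6$. For standard Brownian motion the constant is $2\pi^2/3$, which is 64 times larger. The threshold is set by the region where $f$ is smallest.

In general the drift enters $n_T$ only through $\varrho$. Adding a fixed $\Pi$-preserving drift may speed up mixing, but it leaves the threshold unchanged.

## 5 Conclusion

A finely sampled diffusion in dimension $d\ge3$ contains as many independent stationary points as its largest hole permits. This number is superlinear in $T$, and it serves as the sample size for fast-rate learning over arbitrary bounded classes.

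We have not determined the constant when $N\asymp n_T$, and for $d\le2$ we give only a sufficient condition. We also do not claim that Theorem 5 is minimax over Hölder balls, where smoothness can be exploited beyond covering numbers.

## Appendix A. Detailed Proofs of Section 3.4

### A.1 Proof of Proposition 7

The argument is in the spirit of Matthews (1988) and uses only first moments.

Let $z_*$ attain $m_*$, put $D_*=D(z_*)$, and define $a$ by $\omega_dm_*a^d=uv_T$. Take a maximal disjoint family of closed ellipsoids $E_i=z_i+aD_*^{1/2}\{|y|\le1\}$ lying within distance $1/\log T$ of $z_*$. Their number is $Z_0\asymp(a\log T)^{-d}=e^{(1+o(1))\Lambda}$. By continuity of $\varrho$, each has mass $(u+o(1))v_T$.

**Hitting rate.** We first claim that
$$\inf_i\inf_{x\in E_i}\mathbb E_x\int_0^1\mathbf 1_{E_i}(X_t)\,\mathrm dt\ge(1-o(1))\frac{a^2}{d(d-2)}.\tag{5}$$
Along any sequence for which its starting points converge, the process $a^{-1}D_*^{-1/2}(\boldsymbol x_{a^2t}-z_i)$ converges weakly to $y+\sqrt2\,W_t$, with $W$ a standard Brownian motion and $|y|\le1$. The limit spends expected total time
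$$\frac1{2(d-2)}-\frac{|y|^2}{2d}\ge\frac1{d(d-2)}$$
in the open unit ball. Occupation times of open sets up to a fixed time are lower semicontinuous functionals of the path. Letting that time tend to infinity gives (5).

For a Borel set $U$, let $g_U=\int_0^\infty(P_t\mathbf 1_U-\Pi(U))\,\mathrm dt$. Proposition 1 gives
$$\|g_U\|_\infty\le\int_0^1\min\{1,C\Pi(U)t^{-d/2}\}\,\mathrm dt+C\Pi(U)\le C\Pi(U)^{2/d}.$$
The process $g_U(X_t)+\int_0^t(\mathbf 1_U(X_{t'})-\Pi(U))\,\mathrm dt'$ is a martingale. So for every $x$ and every bounded stopping time $\sigma$,
$$\mathbb E_x\int_0^{\sigma+1}\mathbf 1_U(X_t)\,\mathrm dt\le\Pi(U)\,\mathbb E_x\sigma+C\Pi(U)^{2/d}.$$
Let $U$ be a union of $Z$ of the ellipsoids, and let $Y$ count those among them that are hit by time $\sigma$. Applying (5) at each hitting time yields
$$\mathbb E_xY\le(1+o(1))\lambda Z\,\mathbb E_x\sigma+CZ^{2/d},\qquad\lambda=\frac{d(d-2)uv_T}{a^2}=\frac{u^{1-2/d}\Lambda}T.\tag{6}$$

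**Rounds.** Fix $\beta>0$ with $u^{1-2/d}<1-4\beta$. Divide time into rounds $j=0,1,\dots$ as follows. Round $j$ begins with $Z_j$ ellipsoids not yet hit. It ends when $\lceil\beta Z_j\rceil$ of them have been hit or when time $1/\lambda$ has elapsed, whichever comes first. Stop at the first index $J$ with $Z_J<\log T$.

For $j<J$, let $\xi_j=1-Z_{j+1}/Z_j\in[0,2\beta]$, and let $t_j\in[0,1]$ be $\lambda$ times the duration of round $j$. Set $\xi_j=t_j=0$ for $j\ge J$. By (6), the conditional mean of $\xi_j-t_j$ given the earlier rounds is at most a deterministic $o(1)$. With $J_0=\lceil3\Lambda/\beta\rceil$, Azuma's inequality gives
$$\mathbb P\Big(\sum_{j<J_0}(\xi_j-t_j)\ge\beta\Lambda\Big)\to0.\tag{7}$$

Suppose that all ellipsoids are hit by time $T$. Then $\sum_jt_j\le\lambda T\le(1-4\beta)\Lambda$. Each round either has $t_j=1$ or lowers $\log Z_j$ by at least $\beta$, so $J\le\Lambda+\beta^{-1}\log Z_0\le J_0$. Moreover,
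$$\sum_{j<J}\xi_j\ge(1-2\beta)\log(Z_0/Z_J)\ge(1-2\beta-o(1))\Lambda.$$
So the event in (7) occurs. ∎

### A.2 Proof of Lemma 8

**The event $\mathcal G_1$.** Let $B'$ be a ball of radius $(1-\eta)R$ and let $\phi=\mathbf 1_{B'}/\Pi(B')$. The Hölder and Sobolev inequalities give $\Pi(\phi(f-\Pi f)^2)\le CR^{2-d}\mathcal E(f)$. Therefore
$$\Pi f^2\le(\Pi f)^2+C\mathcal E(f)\le(1+\eta)\Pi(\phi f^2)+C\eta^{-1}R^{2-d}\mathcal E(f).$$
So (3) applies to $V=c\eta R^{d-2}(1-(1+\eta)\phi)$. By Markov's inequality and (4),
$$\mathbb P\big(\mathcal O(B')\le(1-2\eta)(T'-1)\Pi(B')\big)\le Ce^{-c\eta^2R^{d-2}T}\le CT^{-c/\eta^2}.$$
Take a union bound over centers in an $\eta R$-net, which has at most $CT^3$ points. Every $B_z$ contains one of these balls. Hence, for a deterministic $\eta_1\to0$, the event
$$\mathcal G_1=\{\mathcal O(B_z)\ge(1-\eta_1)T\,\Pi(B_z)\text{ for all }z\}$$
has probability tending to one.

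**A local inequality.** We bound a local eigenvalue by a capacity, as in Rauch and Taylor (1975). Let $\gamma=\kappa(wv_T)^{-2/d}$, so that $\gamma T=w^{-2/d}n_T$. Let $A_z$ be the part of $A$ within distance $(1-\eta)R$ of $z$, and let $\mathcal E_z$ be the integral defining $\mathcal E$, restricted to $B_z$. We claim that, for some $\eta_2\to0$ independent of $A$, $z$, and $f\in H^1$,
$$\mathcal E_z(f)+\zeta\int_{A_z}f^2\,\mathrm d\Pi\ \ge\ (1-\eta_2)\,\gamma\,\frac{\Pi(A_z)}{\Pi(B_z)}\int_{B_z}f^2\,\mathrm d\Pi.\tag{8}$$

We may assume that $f\ge0$ and $\int_{B_z}f^2\,\mathrm d\Pi=\Pi(B_z)$. We may also assume that the left side is at most $\gamma\Pi(A_z)$, and hence at most $Cr^{d-2}$.

Let $\bar f$ be the $\Pi$-average of $f$ on $B_z$. The Poincaré inequality gives $1-\bar f^2\le C(r/R)^{d-2}$, so $\bar f\ge1-\eta$. By Chebyshev's inequality, the set $S=A_z\cap\{f\le\eta\}$ satisfies
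$$\Pi(S)\ge\Big(1-\frac\gamma{\zeta\eta^2}\Big)\Pi(A_z)\ge(1-C\eta)\Pi(A_z).\tag{9}$$

Let $\chi\in[0,1]$ be a cutoff that equals one within distance $(1-\eta)R$ of $z$, vanishes outside $B_z$, and has $|\nabla\chi|\le1/(\eta R)$. Put $g=(\bar f-f-\eta)_+$ and $2^*=2d/(d-2)\le6$. Then $g^2\le\eta^{2-2^*}|f-\bar f|^{2^*}$. The scale-invariant Sobolev–Poincaré inequality on $B_z$ gives
$$\int|\nabla\chi|^2g^2\,\mathrm d\Pi\le C\eta^{-2^*}R^{-2}\mathcal E_z(f)^{1+\frac2{d-2}}\le C\eta^{-6}(r/R)^2\mathcal E_z(f)=C\eta^2\mathcal E_z(f).$$
Thus $\mathcal E(\chi g)\le(1+C\eta)\mathcal E_z(f)$. Also $\chi g\ge1-3\eta$ on $S$.

The isocapacitary inequality (Pólya and Szegő 1951) states that every compactly supported $\psi\in H^1(\mathbb R^d)$ satisfies
$$\int|\nabla\psi|^2\ge d(d-2)\,\omega_d^{2/d}\,\mathrm{Leb}\{\psi\ge1\}^{1-2/d}.$$
Freeze $D$ and $\varrho$ at $z$, which costs a factor $1+o(1)$ since $R\to0$, and change variables by $D(z)^{1/2}$. We obtain
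$$\mathcal E(\chi g)\ge(1-o(1))\,d(d-2)\big(\omega_d\varrho(z)\sqrt{\det D(z)}\big)^{2/d}\,\Pi(S)^{1-2/d}\ge(1-o(1))\,\gamma\,\Pi(S).$$
The last step uses $\Pi(S)\le wv_T$. Together with (9), this proves (8).

**Averaging.** Integrate (8) in $z$ and divide by $\omega_dR^d$. The result says that (3) applies to $V=V_0-\zeta\mathbf 1_A$, where
$$V_0=\frac{(1-\eta_2)\gamma}{\omega_dR^d}\int_{\mathbb T^d}\frac{\Pi(A_z)}{\Pi(B_z)}\,\mathbf 1_{B_z}\,\mathrm dz.$$
On $\mathcal G_1$ we have
$$\int_1^{T'}V_0(X_t)\,\mathrm dt\ge(1-\eta_1)(1-\eta_2)(1-\eta)^d\,\gamma T\,\Pi(A).$$
Inserting this in (3) proves the lemma. ∎

### A.3 Proof of Lemma 9

By the theorem of Strassen (1965), which here is max-flow min-cut, the least value of $\mathbb P(H\not\subset\mathcal V_q)$ over all couplings is
$$\max_{\mathcal U}\big[\mathbb P(H\in\mathcal U)-\mathbb P(\mathcal V_q\in\mathcal U)\big].$$
The maximum is over increasing families $\mathcal U\subset2^{\mathcal V}$. It suffices to consider $\mathcal U\ne2^{\mathcal V}$ with $\mathbb P(H\in\mathcal U,\mathcal G)>1/j$.

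Say that $\mathcal A$ covers $\mathcal U$ if each member of $\mathcal U$ contains a member of $\mathcal A$. Theorem 1.1 of Park and Pham (2024) gives the following. If $\sum_{A\in\mathcal A}p_0^{|A|}>1/2$ for every cover $\mathcal A$, then $\mathbb P(\mathcal V_{q_0}\in\mathcal U)\ge1/2$ whenever $K_0p_0\log|\mathcal V|\le q_0\le1$.

By the hypothesis and a union bound, every cover has $\sum_Ap^{|A|}>1/j$, and hence $\sum_A(jp)^{|A|}\ge1$. Thus $\mathbb P(\mathcal V_{q/j}\in\mathcal U)\ge1/2$. The set $\mathcal V_q$ stochastically dominates the union of $j$ independent copies of $\mathcal V_{q/j}$. Therefore $\mathbb P(\mathcal V_q\in\mathcal U)\ge1-2^{-j}\ge1-1/j$. ∎

## Appendix B. Detailed Proofs of Section 3.3

### B.1 Proof of Theorem 3

We use the soft local time construction (Popov and Teixeira 2015, Section 4). It realizes the chain together with a Poisson process on $\mathbb T^d\times\mathbb R_+$ of intensity $\Pi\otimes\mathrm{Leb}$ and i.i.d. standard exponential variables $\xi_k$. The $\xi_k$ are independent of the chain. The Poisson points on or below the graph of
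$$G(y)=\sum_{k=1}^N\xi_k\,p_\tau(X_{(k-1)\tau},y)$$
project exactly onto $X_\tau,\dots,X_{N\tau}$.

The projections of the $\lfloor(1-\epsilon)N\rfloor$ lowest Poisson points are i.i.d. with law $\Pi$. Their heights are at most $(1-\epsilon/2)N$, except with probability $e^{-cN}$. It remains to bound $\inf G$ from below.

Let $\beta=\epsilon/10$. Partition the torus into $O(\tau^{-d/2})$ cubes of diameter at most $c_1\sqrt\tau$. Fix a cube $Q$ and a point $y\in Q$, and put $\phi_0(x)=\inf_{y'\in Q}p_\tau(x,y')$. Invariance gives $\int p_\tau(x,y)\,\Pi(\mathrm dx)=1$. Splitting this integral at $|x-y|=C_1\sqrt\tau$ and using Proposition 1,
$$1-\Pi\phi_0\le CC_1^dc_1^\nu+Ce^{-cC_1^2}\le\beta,$$
if $C_1$ is large and then $c_1$ is small.

Set $\phi=\phi_0/\Pi\phi_0$ and $g=\sum_{j\ge0}(P_{j\tau}\phi-1)$. We have $0\le P_{j\tau}\phi\le2p_{(j+1)\tau}(\cdot,y)$, and $|P_{j\tau}\phi-1|\le Ce^{-cj\tau}$ for $j\tau\ge1$. Summing gives $\|g\|_\infty\le C_2\Gamma(\tau)$, with $C_2\ge1$.

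Let $a=\beta/(C_2\Gamma(\tau))$ and $f=1-ag\in[1-\beta,1+\beta]$. Then
$$P_\tau f=f+a(\phi-1)\le\lambda(1+\theta\phi)f,\qquad\lambda=1-\frac a{1+\beta},\quad\theta=\frac a{(1-\beta)^2}.$$
So $\lambda^{-k}f(X_{k\tau})\prod_{j<k}(1+\theta\phi(X_{j\tau}))^{-1}$ is a supermartingale. For $G_Q=\sum_k\xi_k\phi(X_{(k-1)\tau})$, this gives
$$\mathbb Ee^{-\theta G_Q}=\mathbb E\prod_{j<N}(1+\theta\phi(X_{j\tau}))^{-1}\le2\lambda^N\le2e^{-(1-\beta)aN}.$$
By Markov's inequality, $\mathbb P(G_Q\le(1-\beta)^4N)\le2e^{-\beta aN/2}$. Outside this event, $G\ge(1-\beta)^5N\ge(1-\epsilon/2)N$ on $Q$. A union bound over the cubes finishes the proof. ∎

### B.2 Proof of Theorem 4

For a large constant $C_0$, put
$$l=\lceil C_0r^2/\tau\rceil,\qquad N'=\lfloor N/l\rfloor-1,\qquad n_\star=\lfloor N'/2\rfloor.$$
For large $T$ we have $l\tau\le1$ and $ln_\star\ge N/3$. By (4), $n_\star\asymp N\wedge n_T$.

Consider the sub-sequences $S_{(a)}=(X_{(kl+a)\tau})_{k=1}^{N'}$, $0\le a<l$. They use disjoint indices below $N$. Apply Theorem 3 with lag $l\tau$ and $\epsilon=1/2$. Each $S_{(a)}$ can be coupled to contain $n_\star$ i.i.d. points, except with probability
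$$Cr^{-d}\exp\big(-cC_0^{d/2-1}\Lambda\big)\le T^{-4}\le1/n_\star.\tag{10}$$
Since $f\ge0$,
$$\sup_f\big(\Pi f-3K\hat\Pi_Nf\big)_+\le\frac1l\sum_{a<l}\sup_f\Big(\Pi f-\frac K{n_\star}\sum_{x\in S_{(a)}}f(x)\Big)_+.$$
We bound the expectation of each summand using its own coupling. When the coupling succeeds, the summand is at most the i.i.d. supremum. Otherwise it is at most $B$.

For $d\le2$ and $T\ge C\log^2N$, take $l=1$. Theorem 3 then gives failure probability at most $1/N$, and the same argument applies. ∎

### B.3 Proof of Theorem 2

Part (iii) follows from (10).

For part (i), note first that $\delta(n)=1$ if $n>N$, because the $U_i$ are almost surely distinct. If $n\ge(1+\epsilon)n_T$, choose $u<1$ with $u(1+\epsilon)>1$. The probability that the $U_i$ miss some ellipsoid of Proposition 7 is at most $\exp((1-u(1+\epsilon)+o(1))\Lambda)\to0$. The trajectory misses one with probability tending to one, so $\delta(n)\to1$.

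For part (ii), suppose first that $N/n_T\to0$. Then (4) gives $N\tau^{d/2}/\log T\to\infty$ and $\tau^{-d/2}\le CT^3$, so Theorem 3 applies.

Now suppose that $N/n_T\to\infty$, that is, $\tau/r^2\to0$. It suffices to treat $n\le(1-4\epsilon)n_T$ for each small $\epsilon>0$. Set
$$\eta=\max\big\{(\log T)^{-1/(7d)},(\tau/r^2)^{1/4}\big\},\qquad h=\frac1{\lfloor\eta^{-2}r^{-1}\rfloor},\qquad\bar\tau=\tau\lceil h^2/\tau\rceil,\qquad\mu=n_Th^d.$$
Then $\bar\tau\in[h^2,2h^2]$, and
$$h^d=o(v_T),\qquad\zeta\bar\tau=O(\eta),\qquad\mu\ge(\log T)^{5/7},\qquad(R/h)^d\le(\log T)^{6/7}.\tag{11}$$

**Step 1: Independent points within cells.** Cut the torus into $1/h$ slabs of equal $\Pi$-mass along the first coordinate. Cut each slab in the same way along the second coordinate, and so on. This gives a set $\mathcal V$ of $h^{-d}$ cells, each of mass $h^d$ and diameter at most $Ch$. We identify a set of cells with its union.

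By Proposition 1 there is a constant $\alpha\in(0,1/2)$ such that $p_{\bar\tau}(x,y)\ge2\alpha h^{-d}$ whenever $x$ and $y$ share a cell. Let $\mathsf R$ be the kernel that resamples from $\Pi$ conditioned on the current cell. Then
$$P_{\bar\tau}=\alpha\mathsf R+(1-\alpha)\mathsf S$$
for a Markov kernel $\mathsf S$.

Run the diffusion for all time and let $Y_j=X_{j\bar\tau}$. If $Y_{j-1}$ and $Y_j$ share a cell, mark step $j$ by $\mathsf R$ with probability $\alpha h^{-d}/p_{\bar\tau}(Y_{j-1},Y_j)$, using independent randomness. Mark all other steps by $\mathsf S$. The marks are then i.i.d., and given the marks the chain moves by the indicated kernels. We add each mark to the filtration when its step is completed.

Cut the sequence of marks after each $\mathsf S$, obtaining words $\mathsf R^g\mathsf S$. Call a word *active* if $g\ge1$. The *skeleton* records the starting point of each word and whether the word is active.

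In an active word starting in a cell $Q$, the $g$ resampled points are i.i.d. with law $\Pi(\cdot\mid Q)$. Only the last of them affects the next word. So, given the skeleton, the active words carry independent batches of $g-1$ i.i.d. points from their cells. The batch sizes satisfy
$$\mathbb P(g-1\ge i\mid\text{skeleton})=\alpha^i\ge\mathbb P(\mathrm{Poi}(\alpha)\ge i).\tag{12}$$

Retain the first $\lfloor(1-\eta)(1-\alpha)T/\bar\tau\rfloor$ words. Let $\mathcal G_2$ be the event that the last of them ends at a time in $[(1-2\eta)T,T]$. Word lengths are i.i.d. geometric with mean $1/(1-\alpha)$, so $\mathbb P(\mathcal G_2)\to1$ by Chebyshev's inequality.

Let $F(A)$ count the retained active words that start in $A$, and define
$$H=\{Q\in\mathcal V:\alpha F(Q)<2\mu\}.$$
This set is a function of the skeleton.

**Step 2: Dilute subsets of $H$.** We claim that for fixed $w\ge1$, uniformly over nonempty $w$-dilute sets $A\subset\mathcal V$,
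$$\mathbb P(A\subset H,\ \mathcal G_1\cap\mathcal G_2)\le\exp\big(-(1-o(1))\,w^{-2/d}\mu|A|\big),\tag{13}$$
where $|A|$ is the number of cells in $A$.

Define the almost surely finite stopping times
$$\sigma_1=\inf\{t\ge1:X_t\in\bar A\},\qquad\sigma_{i+1}=\inf\{t\ge\sigma_i+4\bar\tau:X_t\in\bar A\}.$$
At time $\sigma_i$, choose a cell $Q\in A$ whose closure contains $X_{\sigma_i}$. Let $j$ satisfy $j\bar\tau\in[\sigma_i+\bar\tau,\sigma_i+2\bar\tau)$. Trial $i$ *succeeds* if:

- $Y_j\in Q$;
- step $j+1$ is marked $\mathsf S$ and ends in $Q$;
- step $j+2$ is marked $\mathsf R$.

Given the past, these events have successive conditional probabilities at least $c$, $2\alpha-\alpha$, and $\alpha$. The outcome is known before $\sigma_{i+1}$, and each success produces a different active word starting in $A$.

Let $I=\lceil C_1\mu|A|\rceil$ with $C_1$ a large constant. By the binomial Chernoff bound, the first $I$ trials have at least $2\mu|A|/\alpha$ successes, except with probability $e^{-\mu|A|}$.

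If $\mathcal O(A)>4\bar\tau I$, then $\sigma_I\le T'$. On $\mathcal G_2$ the words produced by these trials are then retained, and that many successes rule out $A\subset H$. Therefore
$$\mathbb P(A\subset H,\ \mathcal G_1\cap\mathcal G_2)\le e^{-\mu|A|}+e^{4\zeta\bar\tau I}\,\mathbb E\big[e^{-\zeta\mathcal O(A)};\mathcal G_1\big].$$
Since $n_T\Pi(A)=\mu|A|$, Lemma 8 and (11) give (13).

**Step 3: $H$ is dilute.** Let $\mathcal G_3$ be the event that $H$ is $(1+2\epsilon)$-dilute. If it fails, $H$ contains a set $A$ of exactly $\lceil(1+\epsilon)v_Th^{-d}\rceil$ cells, all meeting one ball $B_z$. By (11), the number of such sets is at most
$$h^{-d}\,2^{C(R/h)^d}=e^{(1+o(1))\Lambda}.$$
Each has mass $(1+\epsilon+o(1))v_T$, so it is $w$-dilute for $w=(1+\epsilon)^{5/4}$. Also $\mu|A|\ge(1+\epsilon)\Lambda$. Since $d\ge3$, the bound (13) is at most $\exp(-(1-o(1))(1+\epsilon)^{1/6}\Lambda)$. A union bound shows that $\mathcal G=\mathcal G_1\cap\mathcal G_2\cap\mathcal G_3$ has probability tending to one.

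On $\mathcal G_3$, every subset of $H$ is $(1+2\epsilon)$-dilute, and $(1+2\epsilon)^{-2/d}\ge1-4\epsilon/3$. So for large $T$ and *every* $A\subset\mathcal V$,
$$\mathbb P(A\subset H,\ \mathcal G)\le p^{|A|},\qquad p=e^{-(1-2\epsilon)\mu}.$$

**Step 4: The coupling.** Let $\mu'=(1-3\epsilon)\mu$ and $q=\frac12e^{-\mu'}$. By (11), $q/(p\log|\mathcal V|)\to\infty$. Lemma 9 gives a random set $\mathcal B$ with the law of $\mathcal V_q$ such that $\mathbb P(H\subset\mathcal B)\to1$. We realize $\mathcal B$ as a function of $H$ and independent randomness.

Condition on the skeleton and on $\mathcal B$. In each cell $Q\notin H$, we use (12) and $\alpha F(Q)\ge2\mu$ to select from the retained batches a Poisson process of intensity $2\mu'\,\Pi(\cdot\mid Q)$. These selections are independent over cells. In each cell $Q\in H$, we draw such a process afresh. The conditional law of the resulting point process does not depend on the conditioning, so the process is independent of $\mathcal B$.

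Delete all points in the cells of $\mathcal B$. The cells remain independent. The count in each is $\mathrm{Poi}(2\mu')$ with probability $1-q$ and zero otherwise. Poisson laws have monotone likelihood ratios, so for $i\ge1$,
$$\frac{\mathbb P(\mathrm{Poi}(\mu')\ge i)}{\mathbb P(\mathrm{Poi}(2\mu')\ge i)}\le\frac{1-e^{-\mu'}}{1-e^{-2\mu'}}=\frac1{1+e^{-\mu'}}\le1-q.$$
Thus each count stochastically dominates $\mathrm{Poi}(\mu')$. Discarding further points, without regard to their positions within a cell, leaves an exact Poisson process of intensity $(1-3\epsilon)n_T\Pi$.

On $\mathcal G_2\cap\{H\subset\mathcal B\}$, all its points belong to $\{X_\tau,\dots,X_{N\tau}\}$. List them in random order and append independent draws from $\Pi$. The resulting sequence is i.i.d. With probability tending to one, its first $\lfloor(1-4\epsilon)n_T\rfloor$ terms are Poisson points. ∎

### B.4 Proof of Theorem 5

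The minimization (2) separates over entries. Fix $(i,j)$, and write $g^0=D_{ij}$ and $\hat g=\hat D_{ij}$. For deterministic $\bar{\boldsymbol b}\in\mathfrak G^d$, let $Y_k(\bar{\boldsymbol b})$ be the $(i,j)$ entry of $(\Delta\boldsymbol x_k-\tau\bar{\boldsymbol b}(X_{k\tau}))^{\otimes2}/(2\tau)$.

Let $\mathbb E_k$ denote conditional expectation given the path up to time $k\tau$. Applying Dynkin's formula twice to $y\mapsto(y-x)_i(y-x)_j$ gives $\mathbb E_k[\Delta x_k^i\Delta x_k^j]=2\tau g^0(X_{k\tau})+O(\tau^2)$. Also $\mathbb E_k\Delta\boldsymbol x_k=O(\tau)$. Hence, uniformly in $\bar{\boldsymbol b}$,
$$Y_k(\bar{\boldsymbol b})=g^0(X_{k\tau})+\varepsilon_k(\bar{\boldsymbol b})+O(\tau),\qquad\varepsilon_k=Y_k-\mathbb E_kY_k.$$
The variables $\Delta\boldsymbol x_k/\sqrt\tau$ are conditionally sub-Gaussian, so $\mathbb E_ke^{t\varepsilon_k(\bar{\boldsymbol b})}\le e^{Ct^2}$ for $|t|\le c$.

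Let $\langle\cdot,\cdot\rangle_N$ be the empirical inner product. Fix $\bar g\in\mathfrak G$ and put
$$\Xi(\bar{\boldsymbol b},g)=8\langle\varepsilon(\bar{\boldsymbol b}),g-\bar g\rangle_N-\|g-\bar g\|_N^2.$$
Minimality of $\hat g$ gives $\|\hat g-\bar g\|_N^2\le2\langle Y(\hat{\boldsymbol b})-\bar g,\hat g-\bar g\rangle_N$. By Young's inequality,
$$\|\hat g-\bar g\|_N^2\le\sup_{\bar{\boldsymbol b},g}\Xi(\bar{\boldsymbol b},g)+8\big(\|\bar g-g^0\|_\infty+C\tau\big)^2.$$
For fixed $(\bar{\boldsymbol b},g)$, iterated conditioning gives $\mathbb Ee^{c_1N\Xi}\le1$ for a small constant $c_1$. Moving all $d+1$ functions to a $1/n_\star$-net changes $\Xi$ by at most $C\big(1+\frac1N\sum_k|\Delta\boldsymbol x_k|^2/\tau\big)/n_\star$. With $\mathcal N=\mathcal N(1/n_\star,\mathfrak G)$, the exponential maximal inequality yields
$$\mathbb E\,\hat\Pi_N(\hat g-g^0)^2\lesssim\|\bar g-g^0\|_\infty^2+\tau^2+\frac{\log\mathcal N}N+\frac1{n_\star}.\tag{14}$$

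Now apply Theorem 4 with $K=2$ and $\mathfrak F=\{(g-g^0)^2:g\in\mathfrak G\}$. Since $e^{-t}\le1-t/2$ on $[0,1]$, each $f$ with values in $[0,B]$ satisfies
$$\mathbb E\exp\Big(\frac{n_\star}{2B}\Big(\Pi f-\frac2{n_\star}\sum_if(U_i)\Big)\Big)\le1.$$
Using the same net, the right side in Theorem 4 is at most $C(1+\log\mathcal N)/n_\star$. Combining this with (14) and summing over entries proves the first bound.

For networks we use Theorem 5 and Lemma 5 of Schmidt-Hieber (2020). For large $m$, ReLU networks of depth $\asymp\log m$ and width $\asymp m$, with $\asymp m\log m$ nonzero parameters bounded by one, approximate $s$-Hölder functions within $Cm^{-s/d}$ in sup norm. Their log-covering number at scale $1/n_\star$ is at most $Cm\log m\,(\log^2m+\log n_\star)$. Take $m\asymp n_\star^{d/(2s+d)}$ and $M>\|D\|_\infty$. ∎

### B.5 Proof of Proposition 6

Partition the torus into cubes $Q_j=z_j+[0,h)^d$, where $1/h=\lceil C_1T^{1/(d-2)}\rceil$. Let $\psi\in[0,1]$ be a nonzero smooth function with compact support in $(0,1)^d$. For $\theta\in\{0,1\}^{h^{-d}}$, put
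$$D_\theta(x)=\Big(1+h^s\sum_j\theta_j\,\psi\big((x-z_j)/h\big)\Big)I,\qquad\Sigma_\theta=(2D_\theta)^{1/2}.$$
These coefficients have uniform $s$-Hölder and ellipticity bounds. The stationary densities are proportional to $1/(D_\theta)_{11}$, so they are uniformly bounded above and below. The density of $X_t$ is therefore at most $C$ for all $t$.

By Proposition 1, a path that hits $\bar Q_j$ spends expected time at least $ch^2$ in $Q_j$ during the next unit of time. Hence, for $C_1$ large,
$$\mathbb P_\theta\big(X[0,T]\cap\bar Q_j\ne\emptyset\big)\le C(T+1)h^{d-2}\le\tfrac12.$$
Changing $\theta_j$ does not alter the path before it hits $\bar Q_j$. The two path laws are thus within total variation distance $1/2$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives a maximal risk of at least $c\,h^{-d}h^{2s+d}\asymp T^{-2s/(d-2)}$. ∎
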